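\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\ZK{Z_{\textup{k}}}
\newcommand\ZD{Z_{\textup{d}}}
\newcommand\rk{\rho_{\textup{k}}}
\newcommand\rd{\rho_{\textup{d}}}
\newcommand\TK{T_{\textup{k}}}
\newcommand\TD{T_{\textup{d}}}
\newcommand\LK{T^{\textup{lin}}_{\textup{k}}}
\newcommand\LD{T^{\textup{lin}}_{\textup{d}}}
\newcommand\WD{\textup{(WD$_\textup{ref}$)}}
\newcommand\MWD{\textup{(MWD$_\textup{ref}$)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\clco}{\overline{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
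\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Weak constraint qualifications for duality-based reformulations
of bilevel optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bilevel optimization problem with a convex lower level can be written as a
single-level problem with the aid of the lower-level Lagrange, Wolfe, or
Mond--Weir dual. Dempe and Mehlitz proved that the last two reformulations never
satisfy the Mangasarian--Fromovitz constraint qualification. For the first one,
they needed an additional assumption and asked whether it can be dropped.
We show that it can, and then turn to much weaker conditions.
For a strictly convex lower-level objective function, the Wolfe dual
reformulation violates even Guignard's constraint qualification at every feasible
point, and so does the Mond--Weir dual reformulation once the follower has two
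variables. More generally, at points where the primal lower-level variable agrees
with its dual copy, we characterize metric subregularity and, for faithfully
convex (e.g., analytic) data, Guignard's condition. Each holds exactly if it holds
for the Karush--Kuhn--Tucker reformulation and an explicit flatness condition on
the lower-level Lagrangian is met. In the Wolfe case, this condition says that the
Lagrangian is affine in the follower's variables. For faithfully convex data,
metric subregularity of the Lagrange dual reformulation forces the same linearity.
\end{abstract}

\noindent\textbf{MSC:} 90C30, 90C33, 90C46

\section{Introduction}

In a bilevel optimization problem, a leader minimizes an objective function under
the requirement that some of the variables solve the parametric problem of a
follower, see \cite{Dempe2002} for an introduction. To make the tools of nonlinear
optimization available, this requirement is commonly replaced by equations and
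inequalities. How useful such a reformulation is depends largely on the constraint
qualifications it can satisfy.

The two classical reformulations rest on the follower's Karush--Kuhn--Tucker (KKT)
conditions and optimal value function, respectively. The Mangasarian--Fromovitz
constraint qualification (MFCQ) is unsuitable for both, see
\cite{YeZhu1995,YeZhuZhu1997}, but weaker conditions tell them apart.
The KKT reformulation satisfies Guignard's constraint qualification (GCQ) under a
linear independence condition tailored to complementarity constraints, see
\cite{FlegelKanzow2005}, and the effect of its multiplier variable on
qualification conditions is studied in \cite{AdamHenrionOutrata2018,GfrererYe2017}.
For the value function reformulation, already calmness is very restrictive, see
\cite{HenrionSurowiec2011}, and the first-order sufficient condition for metric
subregularity fails, see \cite{BaiYe2022}.

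A younger line of research imposes primal feasibility, dual feasibility, and a
vanishing duality gap for the follower. The Lagrange dual is used in
\cite{OuattaraAswani2018}, the Wolfe dual in \cite{LiLinZhangZhu2023}, and the
Mond--Weir dual as well as an extended version of it in \cite{LiLinZhu2024}.
Further variants are compared in \cite{LiLinZhuNine}. Except for the Lagrange
dual, these duals involve a copy $z$ of the follower's variable $y$.
MFCQ fails at points with $z=y$ by \cite[Theorem~4.3]{LiLinZhangZhu2023} and
\cite[Theorem~4.1]{LiLinZhu2024}, and \cite[Example~4.2]{LiLinZhangZhu2023}
exhibits a minimizer which is not stationary for the Wolfe dual reformulation.
Dempe and Mehlitz \cite[Theorems~4.14 and~4.20]{DempeMehlitz2024} showed that,
for a convex lower level, MFCQ fails at all feasible points of the Wolfe and
Mond--Weir dual reformulations. In \cite[Theorem~4.5]{DempeMehlitz2024}, they
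obtained the failure of a nonsmooth MFCQ for the Lagrange dual reformulation under
a condition on a singular subdifferential, and they left open whether this
condition is needed. Pessimistic problems, which we do not consider, behave
differently, see \cite{SteinZemkoho2026}.

Since the KKT reformulation violates MFCQ as well, these results do not say
whether the duality-based reformulations are more regular or less regular than
the classical one. We decide this in terms of GCQ, the weakest constraint
qualification, and the metric subregularity constraint qualification (MSCQ).
We treat a family of duals with $r$ aggregated sign constraints, where $r=0$ gives
the Wolfe dual and $r=1$ covers the Mond--Weir dual. Our findings are as follows.
\begin{itemize}
\item The nonsmooth MFCQ fails at every feasible point of the Lagrange dual
  reformulation (Theorem~\ref{thm:NSMFCQ}). This answers the question from
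  \cite{DempeMehlitz2024}. For faithfully convex data, even MSCQ fails unless the
  lower-level Lagrangian is affine in $y$ (Theorem~\ref{thm:LD_MSCQ}).
\item For each member of the family, GCQ fails at every feasible point where the
  Hessian of the Lagrangian does not vanish on the critical cone. It also fails
  whenever the rank of this Hessian exceeds $r$, provided the point is coherent
  (Theorem~\ref{thm:violation}). Coherence is automatic if $z=y$ or if the
  multiplier is unique. The rank bound is sharp, and coherence cannot be omitted.
\item At points with $z=y$, we give necessary and sufficient conditions for GCQ in
  the faithfully convex case (Theorem~\ref{thm:GCQ}) and for MSCQ in the general
  convex case (Theorem~\ref{thm:MSCQ}). At such points, no member of the family is
  more regular than the KKT reformulation.
\end{itemize}
None of these results requires a constraint qualification for the follower.

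Section~\ref{sec:prelim} collects notation and two elementary lemmas.
The reformulations and their feasible sets are described in
Section~\ref{sec:problem}. Section~\ref{sec:main} contains the main results, first
for Lagrange duality and then for Wolfe and Mond--Weir duality, followed by a
comparison. We conclude in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and constraint qualifications}

We write $\norm{\cdot}$ for the Euclidean norm, $t_+:=\max(t,0)$, and $[y,z]$ for
the segment joining $y$ and $z$. For a set $S$, the symbols $S^\circ$, $S^\perp$,
and $\clco S$ denote its polar cone, annihilator, and closed convex hull.
Indices at derivatives refer to blocks of variables, and $\partial$ is the limiting
subdifferential, see \cite{RockafellarWets1998}. The letter $c$ stands for positive
constants which may change from line to line.

Let $Q$ be the solution set of finitely many inequalities $q_i(w)\leq0$ and
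equations $q_j(w)=0$ with continuously differentiable data, and fix $\bar w\in Q$.
The residual of the system is $\rho(w):=\sum_i q_i(w)_++\sum_j|q_j(w)|$.
Let $T$ be the Bouligand tangent cone to $Q$ at $\bar w$. The linearization cone
$T^{\textup{lin}}\supset T$ consists of all $d$ with $q_i'(\bar w)d\leq0$ for the
active inequalities and $q_j'(\bar w)d=0$ for the equations. We say that
\begin{itemize}
\item MSCQ holds at $\bar w$ if $\dist(w,Q)\leq c\,\rho(w)$ for all $w$ near $\bar w$,
\item GCQ holds at $\bar w$ if $\clco T=T^{\textup{lin}}$.
\end{itemize}
It is standard that
\[
  \text{MFCQ}\ \Longrightarrow\ \text{MSCQ}\ \Longrightarrow\
  T=T^{\textup{lin}}\ \Longrightarrow\ \text{GCQ}.
\]
In \cite{DempeMehlitz2024}, the name GCQ is used for Abadie's condition
$T=T^{\textup{lin}}$, so our negative results also cover that reading.
By \cite{GouldTolle1971}, GCQ holds if and only if $\bar w$ is stationary, i.e.,
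admits KKT multipliers, for every differentiable objective function having a local
minimum over $Q$ at $\bar w$.

If some $q_i$ is merely lower semicontinuous and extended-real-valued, MSCQ is
defined in the same way, with $\rho(w)=\infty$ allowed. For a system of such
inequalities, the nonsmooth MFCQ (NSMFCQ) of \cite{DempeMehlitz2024} demands that
$v=0$ be the only vector satisfying $0\in\sum_iv_i\partial q_i(\bar w)$, $v\geq0$,
and $v_iq_i(\bar w)=0$ for all $i$.

Our arguments exploit equations which hold on $Q$ without being part of its
description.

\begin{lemma}\label{lem:hidden}
Let $h$ be a continuously differentiable mapping which vanishes on $Q$ near $\bar w$.
\begin{enumerate}
\item If GCQ holds at $\bar w$, then $h'(\bar w)d=0$ for all $d\in T^{\textup{lin}}$.
\item If $h'(\bar w)=0$, then, for each $\varepsilon>0$, we have
  $\norm{h(w)}\leq\varepsilon\dist(w,Q)$ near $\bar w$.
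\end{enumerate}
\end{lemma}
\begin{proof}
The linear mapping $h'(\bar w)$ vanishes on $T$, hence on $\clco T$, which
gives~(a). In~(b), $h$ is Lipschitz continuous with modulus $\varepsilon$ near
$\bar w$. It remains to compare $w$ with a projection of $w$ onto $Q$, whose
distance to $\bar w$ is at most $2\norm{w-\bar w}$.
\end{proof}

\subsection{Faithfully convex functions}

If a sum of convex functions is affine on a convex set, then so is each summand,
being both convex and concave there. Following Rockafellar \cite{Rockafellar1970},
we call a convex function on $\R^m$ \emph{faithfully convex} if, whenever it is
affine on a nontrivial segment, it is affine on the whole line through this segment.
Strictly convex functions and real analytic convex functions have this property,
and it is preserved under nonnegative linear combinations.

\begin{lemma}\label{lem:affine}
Let $\phi\colon\R^m\to\R$ be convex, differentiable, and affine on $[y,z]$.
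\begin{enumerate}
\item The gradient $\nabla\phi$ is constant on $[y,z]$.
\item If $\phi$ is faithfully convex, then $\nabla\phi(v)^\top(z-y)$ does not
  depend on $v\in\R^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The nonnegative function $v\mapsto\phi(v)-\phi(y)-\nabla\phi(y)^\top(v-y)$ vanishes
on $[y,z]$, so its gradient vanishes there. In~(b), with $e:=z-y$, we have
\[
  \phi(y)+t\nabla\phi(y)^\top e=\phi(y+te)\geq\phi(v)+\nabla\phi(v)^\top(y+te-v)
\]
for all $t\in\R$, so the coefficients of $t$ on both sides agree.
\end{proof}

\section{The bilevel optimization problem and its single-level reformulations}
\label{sec:problem}

Let $F\colon\R^n\times\R^m\to\R$ and $G\colon\R^n\to\R^q$ be continuously
differentiable, and put $X:=\{x\,|\,G(x)\leq0\}$. Let $f\colon\R^n\times\R^m\to\R$
and $g\colon\R^n\times\R^m\to\R^p$ be twice continuously differentiable.
As in \cite{DempeMehlitz2024}, $f(x,\cdot)$ and all $g_i(x,\cdot)$ are assumed to
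be convex for each $x\in X$. We study
\begin{equation}\label{eq:OBOP}\tag{OBOP}
  \min_{x,y}\{F(x,y)\,|\,x\in X,\ y\in\Psi(x)\},
\end{equation}
where $\Psi(x)$ is the solution set of $\min_y\{f(x,y)\,|\,g(x,y)\leq0\}$.
The lower-level Lagrangian is $L(x,y,u):=f(x,y)+u^\top g(x,y)$.
Where explicitly stated, we assume that
\begin{equation}\label{eq:FC}\tag{FC}
  L(x,\cdot,u)\text{ is faithfully convex for all }x\in X\text{ and }u\geq0.
\end{equation}
This holds if $f$ and $g$ are analytic in $y$, and also if $f$ is strictly convex
in $y$.

All reformulations minimize $F(x,y)$ and share the constraints
\begin{equation}\label{eq:basic}
  G(x)\leq0,\qquad g(x,y)\leq0,\qquad u\geq0,
\end{equation}
whose residual we denote by $\rho_0$. Put $\sigma(x,y,u):=-u^\top g(x,y)$.
A product $u_ig_i(x,y)$ can only be positive if one of its factors violates
\eqref{eq:basic}. Since $|t|=-t+2t_+$, we obtain, on each bounded set,
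\begin{equation}\label{eq:compl}
  \sum_{i=1}^p|u_ig_i(x,y)|\leq\sigma(x,y,u)+c\,\rho_0(x,y,u).
\end{equation}

The KKT reformulation is
\begin{equation}\label{eq:KKT}\tag{KKT$_\textup{ref}$}
  \min_{x,y,u}\{F(x,y)\,|\,\eqref{eq:basic},\ \sigma(x,y,u)=0,\ \nabla_2L(x,y,u)=0\}.
\end{equation}
Its feasible set and residual are denoted by $\ZK$ and $\rk$, and
$\Lambda(x,y):=\{u\,|\,(x,y,u)\in\ZK\}$.

Let $\psi_\ell(x,u):=\inf_vL(x,v,u)$ if $u\geq0$ and $\psi_\ell(x,u):=-\infty$
otherwise, and put $\chi(x,y,u):=f(x,y)-\psi_\ell(x,u)$. The Lagrange dual
reformulation is
\begin{equation}\label{eq:LD}\tag{LD$_\textup{ref}$}
  \min_{x,y,u}\{F(x,y)\,|\,\eqref{eq:basic},\ \chi(x,y,u)\leq0\},
\end{equation}
with residual $\rho_\ell:=\rho_0+\chi_+$. At all points, we have
\begin{equation}\label{eq:chi}
  \chi(x,y,u)=\sigma(x,y,u)+\bigl(L(x,y,u)-\psi_\ell(x,u)\bigr)\geq\sigma(x,y,u).
\end{equation}
Under \eqref{eq:basic}, both summands are nonnegative. Thus, the feasible set of
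\eqref{eq:LD} is $\ZK$, as observed in \cite[Lemma~4.1]{DempeMehlitz2024}.

To treat the other reformulations simultaneously, we use the general dual of Mond
and Weir \cite{MondWeir1981}. Fix $r\geq0$ pairwise disjoint nonempty sets
$J_1,\ldots,J_r\subset\{1,\ldots,p\}$. For $w=(x,y,z,u)$, put
\[
  \gamma_k(x,z,u):=\sum_{i\in J_k}u_ig_i(x,z),\qquad
  \theta(w):=f(x,y)-L(x,z,u)+\sum_{k=1}^r\gamma_k(x,z,u),
\]
and consider
\begin{equation}\label{eq:D}\tag{D$_\textup{ref}$}
  \min_{w}\left\{F(x,y)\,\middle|\,
  \begin{aligned}
    &\eqref{eq:basic},\ \theta(w)\leq0,\ \nabla_2L(x,z,u)=0,\\
    &\gamma_k(x,z,u)\geq0\quad(k=1,\ldots,r)
  \end{aligned}\right\},
\end{equation}
with feasible set $\ZD$ and residual $\rd$. For $r=0$, this is the Wolfe dual
reformulation \WD. For $r=1$ and $J_1=\{1,\ldots,p\}$, it is the Mond--Weir dual
reformulation \MWD. For $r=p$, we obtain the extended Mond--Weir dual
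reformulation of \cite{LiLinZhu2024}. Points with $z=y$ are called \emph{diagonal}.
Finally, let
\[
  a_k(x,y,u):=\nabla_2\gamma_k(x,y,u),\qquad
  A(x,y,u):=\spn\{a_k(x,y,u)\,|\,k=1,\ldots,r\}.
\]
On $\ZK$, this subspace is $\{0\}$ for \WD\ and $\spn\{\nabla_2f(x,y)\}$ for \MWD.

\begin{lemma}\label{lem:feasible}
For $w=(x,y,z,u)$, the following statements are equivalent.
\begin{enumerate}
\item $w\in\ZD$.
\item $(x,y,u)\in\ZK$, $\nabla_2L(x,z,u)=0$, and $\gamma_k(x,z,u)=0$ for all $k$.
\item $(x,y,u)\in\ZK$, $L(x,z,u)=L(x,y,u)$, and $z-y\in A(x,y,u)^\perp$.
\end{enumerate}
In this case, $\theta(w)=0$, and $f(x,\cdot)$ as well as all $g_i(x,\cdot)$ with
$u_i>0$ are affine on $[y,z]$.
\end{lemma}
\begin{proof}
Under~(a), $z$ minimizes the convex function $L(x,\cdot,u)$, so
\[
  L(x,z,u)\leq L(x,y,u)\leq f(x,y)\leq L(x,z,u)-\sum_k\gamma_k(x,z,u)\leq L(x,z,u).
\]
Equality throughout shows that $y$ is a minimizer too, that $\sigma(x,y,u)=0$, and
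that all $\gamma_k(x,z,u)$ vanish. This is~(b).

Under either~(b) or~(c), both $y$ and $z$ minimize $L(x,\cdot,u)$. This function is
then constant on $[y,z]$ with value $f(x,y)$, and its summands are affine there.
As $\gamma_k(x,y,u)=0$, we get $\gamma_k(x,z,u)=a_k(x,y,u)^\top(z-y)$.
Hence, (b) and~(c) are equivalent, and they imply $\theta(w)=0$ and~(a).
\end{proof}

In particular, $(x,y,y,u)\in\ZD$ for each $(x,y,u)\in\ZK$.
With a reference point $(\bar x,\bar y,\bar u)\in\ZK$, we always associate
\begin{gather*}
  I:=\{i\,|\,g_i(\bar x,\bar y)=0\},\qquad I_+:=\{i\,|\,\bar u_i>0\},\qquad
  \bar A:=A(\bar x,\bar y,\bar u),\\
  B:=g_2'(\bar x,\bar y),\qquad H:=\nabla^2_{2,2}L(\bar x,\bar y,\bar u),\qquad
  \bar a_k:=a_k(\bar x,\bar y,\bar u),
\end{gather*}
as well as the lower-level critical cone and the constancy space of the Lagrangian:
\begin{align*}
  C&:=\{d\in\R^m\,|\,(Bd)_i=0\ (i\in I_+),\ (Bd)_i\leq0\ (i\in I\setminus I_+)\},\\
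  W&:=\{e\in\R^m\,|\,\nabla_2L(\bar x,v,\bar u)^\top e=0\text{ for all }v\in\R^m\}.
\end{align*}
Note that $\nabla_2f(\bar x,\bar y)\in C^\perp$ and $W\subset\ker H$.
The function $L(\bar x,\cdot,\bar u)$ is invariant under translations by $W$.
Under \eqref{eq:FC}, its set of minimizers is $\bar y+W$ by
Lemma~\ref{lem:affine}(b). Moreover,
\begin{equation}\label{eq:W_full}
  W=\R^m\iff f(\bar x,\cdot)\text{ and all }g_i(\bar x,\cdot),\ i\in I_+,
  \text{ are affine on }\R^m.
\end{equation}

\begin{lemma}\label{lem:multipliers}
For $v\in C^\perp$, the set
\[
  U(v):=\{\nu\in\R^p\,|\,B^\top\nu=v,\ \nu_i=0\ (i\notin I),\
  \nu_i\geq0\ (i\in I\setminus I_+)\}
\]
is nonempty. If $\nu\in U(v)$, $\nu'\in U(-v)$, and $t>0$ is small, then
$u:=\bar u+t(\nu+\nu')$ belongs to $\Lambda(\bar x,\bar y)$, and $u_i>0$ whenever
$\nu_i\neq0$.
\end{lemma}
\begin{proof}
The first claim follows from $C^\perp\subset C^\circ$ and Farkas' lemma.
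The second one follows from $B^\top(\nu+\nu')=0$ and the sign conditions on $\nu$
and $\nu'$.
\end{proof}

\section{Constraint qualifications for the duality-based reformulations}
\label{sec:main}

\subsection{The reformulation based on Lagrange duality}

We begin with the question raised in \cite[Section~4.1]{DempeMehlitz2024}.
The additional assumption used there justifies a subdifferential sum rule.
The smooth minorant in \eqref{eq:chi} makes this rule unnecessary and allows us to
use the abnormal multiplier known from complementarity constraints, cf.\
\cite[Proposition~1.1]{YeZhuZhu1997}.

\begin{theorem}\label{thm:NSMFCQ}
NSMFCQ is violated at every feasible point of \eqref{eq:LD}. This remains true for
nonconvex, continuously differentiable $f$ and $g$.
\end{theorem}
\begin{proof}
At a feasible point $(\bar x,\bar y,\bar u)$, \eqref{eq:chi} gives
$0\geq\chi\geq\sigma\geq0$. Thus, $\sigma$ is a smooth minorant of $\chi$ which
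touches $\chi$ at this point. Its gradient is therefore a regular, hence a
limiting, subgradient of $\chi$. With the unit vectors $e_i\in\R^p$, this reads
\[
  0\in\partial\chi(\bar x,\bar y,\bar u)
  +\sum_{i=1}^p\bar u_i\bigl(\nabla_1g_i(\bar x,\bar y),\nabla_2g_i(\bar x,\bar y),0\bigr)
  +\sum_{i=1}^p\bigl(-g_i(\bar x,\bar y)\bigr)(0,0,-e_i).
\]
The multipliers $1$, $\bar u$, and $-g(\bar x,\bar y)$ of the constraints
$\chi\leq0$, $g\leq0$, and $-u\leq0$ are nonnegative. They satisfy complementary
slackness because $\chi$ and $\sigma$ vanish at $(\bar x,\bar y,\bar u)$.
\end{proof}

Next, we show that already MSCQ rules out nonlinear lower-level problems.
Assertion~(a) is in the spirit of the results in \cite{HenrionSurowiec2011} on the
value function reformulation. For~(b), the multiplier has to be perturbed as well,
since $C$ may be trivial.

\begin{theorem}\label{thm:LD_MSCQ}
Let MSCQ hold for \eqref{eq:LD} at $(\bar x,\bar y,\bar u)\in\ZK$.
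\begin{enumerate}
\item We have $C\subset\ker H$.
\item Under \eqref{eq:FC}, $f(\bar x,\cdot)$ and all $g_i(\bar x,\cdot)$,
  $i\in I_+$, are affine on $\R^m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\nabla_2L$ is locally Lipschitz continuous and vanishes on $\ZK$, there is
$\kappa>0$ such that, near $(\bar x,\bar y,\bar u)$,
\begin{equation}\label{eq:gradient_bound}
  \norm{\nabla_2L(x,y,u)}\leq\kappa\rho_\ell(x,y,u).
\end{equation}
We have $\chi(\bar x,y,\bar u)=f(\bar x,y)-f(\bar x,\bar y)$. For $d\in C$, this
yields $\rho_\ell(\bar x,\bar y+td,\bar u)=o(t)$ as $t\downarrow0$, and
\eqref{eq:gradient_bound} gives $Hd=0$. This proves~(a).

For~(b), observe that MSCQ persists at nearby feasible points. Moving $\bar u$
slightly towards an element of the convex set $\Lambda(\bar x,\bar y)$ with largest
support only enlarges $I_+$. We may thus assume that all multipliers are supported
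in $I_+$. By \eqref{eq:W_full}, we have to show $W=\R^m$.
Let $R_0,R_1,\ldots,R_p\geq0$ be the remainders in the first-order Taylor
expansions of $f(\bar x,\cdot),g_1(\bar x,\cdot),\ldots,g_p(\bar x,\cdot)$ at
$\bar y$, and put
\[
  R(y):=R_0(y)+\sum_{i\in I_+}\bar u_iR_i(y)=L(\bar x,y,\bar u)-f(\bar x,\bar y).
\]
The zero set of $R$ is $\bar y+W$.

First, we prove that $V:=\{d\,|\,(Bd)_i=0\ (i\in I_+)\}$ is contained in $W$.
For $i\in I\setminus I_+$, we have $\nabla_2g_i(\bar x,\bar y)\notin C^\perp$, since
otherwise Lemma~\ref{lem:multipliers} with $\nu:=e_i$ would give a multiplier with
$u_i>0$. Hence, some $d^i\in C$ satisfies $(Bd^i)_i<0$. Summing these vectors, we
see that
\[
  V_0:=\{d\in V\,|\,(Bd)_i<0\ (i\in I\setminus I_+)\}
\]
is nonempty. Being open in $V$, it spans $V$. Let $d\in V_0$ and $y:=\bar y+td$
with small $t>0$. Then $g_i(\bar x,y)<0$ for $i\notin I_+$,
$g_i(\bar x,y)=R_i(y)$ for $i\in I_+$, and $\chi(\bar x,y,\bar u)=R_0(y)$.
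Now \eqref{eq:gradient_bound} and convexity of $R$ give
\[
  \norm{\nabla R(y)}\leq c\,R(y)\leq c\,t\norm{d}\norm{\nabla R(y)}.
\]
For small $t$, this forces $\nabla R(y)=0$ and $R(y)=0$, so $d\in W$.
Thus, $V\subset W$.

Suppose now that $0\neq v\in W^\perp$. Since $W^\perp\subset V^\perp$, we have
$v=B^\top\nu$ for some $\nu$ supported in $I_+$. For small $t>0$, the vector
$u^t:=\bar u+t\nu$ satisfies $u^t\geq\bar u/2$ and
$\nabla_2L(\bar x,\bar y,u^t)=tv$. Therefore,
\begin{equation}\label{eq:lower_bound}
  L(\bar x,\bar y+e,u^t)-f(\bar x,\bar y)\geq\tfrac12R(\bar y+e)+t\,v^\top e
  \qquad(e\in\R^m).
\end{equation}
The right-hand side is invariant under translations by $W$, so it suffices to
bound it on $W^\perp$. Fix $\varepsilon\in(0,1/\kappa)$. The minimum $\mu$ of
$R(\bar y+e)$ over all $e\in W^\perp$ with $\norm e=\varepsilon$ is positive.
By convexity, $R(\bar y+e)\geq\mu\norm e/\varepsilon$ for all $e\in W^\perp$ with
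$\norm e\geq\varepsilon$. If $t\norm v\leq\mu/(2\varepsilon)$, the right-hand side
of \eqref{eq:lower_bound} is thus at least $-t\varepsilon\norm v$ for all $e$.
This means $\rho_\ell(\bar x,\bar y,u^t)\leq t\varepsilon\norm v$, and
\eqref{eq:gradient_bound} yields $t\norm v\leq\kappa\varepsilon t\norm v$, a
contradiction.
\end{proof}

A converse statement is given in Section~\ref{sec:comparison}.

\subsection{The reformulations based on Wolfe and Mond--Weir duality}

Each feasible point of \eqref{eq:D} minimizes $\theta$ subject to the other
constraints. The Fritz--John conditions then show that MFCQ fails, which is
essentially the argument of \cite[Theorem~4.14]{DempeMehlitz2024}.
Our stronger results have a different cause. By Lemma~\ref{lem:feasible}, the
equation $\nabla_2L(x,y,u)=0$ holds on $\ZD$, but it is not among the constraints,
and their linearization need not detect it.

We call $(\bar x,\bar y,\bar z,\bar u)\in\ZD$ \emph{coherent} if
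$(\bar x,\bar y,\bar z,u)\in\ZD$ for all $u\in\Lambda(\bar x,\bar y)$.

\begin{lemma}\label{lem:coherent}
A point $(\bar x,\bar y,\bar z,\bar u)\in\ZD$ is coherent in each of the following
cases.
\begin{enumerate}
\item The set $\Lambda(\bar x,\bar y)$ is a singleton.
\item We have $\bar z\in\Psi(\bar x)$, e.g., $\bar z=\bar y$.
\item The function $f(\bar x,\cdot)$ is strictly convex, or $H$ is positive definite.
\item The problem is \WD\ or \MWD, and $g(\bar x,\cdot)$ is affine.
\end{enumerate}
\end{lemma}
\begin{proof}
Case~(a) is trivial. Fix $u\in\Lambda(\bar x,\bar y)$. In case~(b),
\[
  L(\bar x,\bar z,u)\leq f(\bar x,\bar z)=f(\bar x,\bar y)=\min_vL(\bar x,v,u).
\]
Hence, $\nabla_2L(\bar x,\bar z,u)=0$ and $u_ig_i(\bar x,\bar z)=0$ for all $i$, and
Lemma~\ref{lem:feasible}(b) applies. In case~(c), $L(\bar x,\cdot,\bar u)$ has only
one minimizer, so $\bar z=\bar y$. In case~(d), $L(\bar x,\cdot,u)$ is affine on
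$[\bar y,\bar z]$ with vanishing gradient at $\bar y$, so it is constant there.
As $A(\bar x,\bar y,u)=\bar A$, Lemma~\ref{lem:feasible}(c) applies.
\end{proof}

\begin{theorem}\label{thm:violation}
Let GCQ hold for \eqref{eq:D} at $\bar w=(\bar x,\bar y,\bar z,\bar u)\in\ZD$.
Put $E:=W$ if \eqref{eq:FC} holds and $E:=\ker H$ otherwise.
\begin{enumerate}
\item We have $C\subset E$.
\item If $\bar w$ is coherent, then $E$ has codimension at most $r$.
  In particular, $\rank H\leq r$.
\item If $\bar w$ is diagonal, then $\bar A^\perp\subset E$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\LD$ be the linearization cone at $\bar w$. For $s\in[0,1]$, put
\[
  H_s:=\nabla^2_{2,2}L(\bar x,(1-s)\bar y+s\bar z,\bar u),
\]
so that $H_0=H$. We first verify, for $e\in\R^m$ and $\nu\in\R^p$, the implication
\begin{equation}\label{eq:claim}
  (0,e,0,\nu)\in\LD\ \text{ or }\ (0,0,e,\nu)\in\LD
  \quad\Longrightarrow\quad e\in E\cap\ker H_1.
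\end{equation}
Points $w\in\ZD$ near $\bar w$ satisfy $u_i>0$ for $i\in I_+$.
By Lemma~\ref{lem:feasible}, $L(x,\cdot,\bar u)$ is then affine on $[y,z]$, and
Lemma~\ref{lem:affine}(a) gives
\[
  \nabla_2L(x,(1-s)y+sz,\bar u)-\nabla_2L(x,y,\bar u)=0 .
\]
For $(0,d_y,d_z,\nu)\in\LD$, Lemma~\ref{lem:hidden}(a) thus yields
\[
  H_s\bigl((1-s)d_y+sd_z\bigr)=H_0d_y\qquad(s\in[0,1]).
\]
In both cases of \eqref{eq:claim}, the right-hand side vanishes (take $s=1$ in the
first case). Hence, $H_se=0$ for $s\in(0,1)$ and, by continuity, for $s\in\{0,1\}$.
Under \eqref{eq:FC}, Lemma~\ref{lem:affine}(b) shows that, for each fixed
$v\in\R^m$, also
\[
  \bigl(\nabla_2L(x,v,\bar u)-\nabla_2L(x,\bar y,\bar u)\bigr)^\top(z-y)=0
\]
holds on $\ZD$ near $\bar w$. Lemma~\ref{lem:hidden}(a) gives
$\nabla_2L(\bar x,v,\bar u)^\top(d_z-d_y)=0$, i.e., $e\in W$.
This proves \eqref{eq:claim}.

The variable $y$ enters the constraints only through $g(x,y)$ and the term $f(x,y)$
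in $\theta$. Hence, $(0,d,0,0)\in\LD$ for all $d\in C$, and \eqref{eq:claim}
gives~(a) as well as $C\subset\ker H_1$.

Now let $\bar w$ be coherent, and fix $e\in\R^m$. By symmetry of $H_1$, we have
$H_1e\in C^\perp$. Lemma~\ref{lem:multipliers} allows us to pick $\nu\in U(-H_1e)$
and $\nu'\in U(H_1e)$. For small $t>0$, coherence ensures
$(\bar x,\bar y,\bar z,\bar u+t(\nu+\nu'))\in\ZD$.
We draw two conclusions from Lemma~\ref{lem:feasible}.

First, as $\gamma_k$ is linear in its last argument,
$\gamma_k(\bar x,\bar z,\nu)=-\gamma_k(\bar x,\bar z,\nu')$. Therefore,
$\beta_k(e):=\gamma_k(\bar x,\bar z,\nu)$ does not depend on the choice of $\nu$,
and $\beta_k$ is odd. It is also additive and positively homogeneous, because
$U(v)+U(v')\subset U(v+v')$ and $\lambda U(v)=U(\lambda v)$ for $\lambda>0$.
Hence, $\beta_k$ is linear.

Second, each $g_i(\bar x,\cdot)$ with $\nu_i\neq0$ is affine on $[\bar y,\bar z]$
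and vanishes at $\bar y$. With Lemma~\ref{lem:affine}(a), this gives
\begin{equation}\label{eq:nu}
  g_2'(\bar x,\bar z)^\top\nu=B^\top\nu=-H_1e,\qquad
  \nu^\top g(\bar x,\bar z)=-e^\top H_1(\bar z-\bar y)=0,
\end{equation}
where the last equality holds since $\nabla_2L(\bar x,\cdot,\bar u)$ vanishes on
$[\bar y,\bar z]$.

Consider the direction $(0,0,e,\nu)$. It satisfies the linearization of
\eqref{eq:basic}. By \eqref{eq:nu} and $\nabla_2L(\bar x,\bar z,\bar u)=0$, the
derivatives of $\nabla_2L(x,z,u)$ and $f(x,y)-L(x,z,u)$ at $\bar w$ vanish in this
direction. The derivative of $\gamma_k(x,z,u)$ equals
$a_k(\bar x,\bar z,\bar u)^\top e+\beta_k(e)$. Hence, the direction belongs to
$\LD$ whenever $e$ lies in
\[
  S:=\{e\in\R^m\,|\,a_k(\bar x,\bar z,\bar u)^\top e+\beta_k(e)=0\ (k=1,\ldots,r)\}.
\]
This is a subspace of codimension at most $r$, and $S\subset E$ by
\eqref{eq:claim}, which proves~(b). A diagonal point is coherent, and there all
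$\beta_k$ vanish because $\nu$ is supported in $I$. Then $S=\bar A^\perp$, which
proves~(c).
\end{proof}

Together with \eqref{eq:W_full} and Lemma~\ref{lem:coherent}, this yields the
following counterpart of \cite[Theorems~4.14 and~4.20]{DempeMehlitz2024} with GCQ
in place of MFCQ. For~(c), note that strict convexity implies \eqref{eq:FC} and
$W=\{0\}$.

\begin{corollary}\label{cor:violation}
\begin{enumerate}
\item GCQ fails for \WD\ at each coherent point with $H\neq0$. Under \eqref{eq:FC},
  it fails at each coherent point where $f(\bar x,\cdot)$ or some
  $g_i(\bar x,\cdot)$ with $\bar u_i>0$ is not affine.
\item GCQ fails for \MWD\ at each coherent point with $\rank H\geq2$.
\item If $f(x,\cdot)$ is strictly convex for all $x\in X$ and $r<m$, then GCQ fails
  at every feasible point of \eqref{eq:D}.
\end{enumerate}
\end{corollary}

Coherence is needed even for quadratic data satisfying Slater's condition.

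\begin{example}\label{ex:coherence}
Let $X:=\R$, $f(x,y):=y_1^2+y_2$, and
\[
  g(x,y):=(-y_2,\ y_1-y_2+y_2^2,\ -y_1-y_2+y_2^2).
\]
Then $(0,1/2)$ is a Slater point. Put $\bar y:=(0,0)$ and $\bar u:=(1,0,0)$, so that
$L(x,y,\bar u)=y_1^2$ and $H\neq0$. All points $(x,\bar y,(0,z_2),\bar u)$ are
feasible to \WD. We claim that MSCQ, and thus GCQ, holds at
$\bar w:=(0,\bar y,(0,1),\bar u)$. Taylor expansion gives
\[
  \theta(w)=\sigma(x,y,u)+\nabla_2L(x,z,u)^\top(y-z)+(y_1-z_1)^2+(u_2+u_3)(y_2-z_2)^2 .
\]
Near $\bar w$, both $(y_2-z_2)^2$ and $u_1$ are close to $1$, and
$u_2,u_3\geq-\rd(w)$. Together with \eqref{eq:compl}, we obtain
$|y_2|+|u_2|+|u_3|\leq c\,\rd(w)$. The constraints $g_2\leq0$ and $g_3\leq0$ then
give $|y_1|\leq c\,\rd(w)$. Finally,
\[
  \nabla_2L(x,z,u)=\bigl(2z_1+u_2-u_3,\ 1-u_1+(u_2+u_3)(2z_2-1)\bigr)
\]
yields $|z_1|+|u_1-1|\leq c\,\rd(w)$. This proves the claim.
\end{example}

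At diagonal points, the necessary conditions can be completed to exact criteria.
The transfer of GCQ in~(a) below is closely related to the transfer of
stationarity in \cite[Theorem~5.2]{LiLinZhu2024}.

\begin{theorem}\label{thm:GCQ}
Let $(\bar x,\bar y,\bar u)\in\ZK$ and $\bar w:=(\bar x,\bar y,\bar y,\bar u)$.
\begin{enumerate}
\item If GCQ holds for \eqref{eq:D} at $\bar w$, then it holds for \eqref{eq:KKT}
  at $(\bar x,\bar y,\bar u)$, and $\bar A^\perp\subset\ker H$.
\item If GCQ holds for \eqref{eq:KKT} at $(\bar x,\bar y,\bar u)$ and
  $\bar A^\perp\subset W$, then it holds for \eqref{eq:D} at $\bar w$.
\item Under \eqref{eq:FC}, the sufficient conditions in~(b) are also necessary.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\TK$, $\TD$, $\LK$, and $\LD$ be the tangent and linearization cones of the
two problems, and let $M$ be the partial Jacobian of $\nabla_2L$ with respect to
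$x$ at $(\bar x,\bar y,\bar u)$. If $(d_x,d_y,d_u)$ satisfies the linearization of
\eqref{eq:basic}, then
\[
  s_i:=-\bar u_i\,g_i'(\bar x,\bar y)(d_x,d_y)-g_i(\bar x,\bar y)(d_u)_i\geq0
  \qquad(i=1,\ldots,p).
\]
Let $P$ be the set of those directions of this kind for which all $s_i$ vanish.
The derivative of $\sigma$ is $\sum_is_i$, so
\begin{equation}\label{eq:LK}
  \LK=\{(d_x,d_y,d_u)\in P\,|\,Md_x+Hd_y+B^\top d_u=0\}.
\end{equation}
In the direction $(d_x,d_y,d_y+e,d_u)$, the derivative of $\gamma_k(x,z,u)$ is
$t_k:=\bar a_k^\top e-\sum_{i\in J_k}s_i$, and that of $\theta$ is
$\sum_is_i+\sum_kt_k$. The linearized constraints require all $t_k$ to be
nonnegative and this sum to be nonpositive, i.e., all $s_i$ and $t_k$ to vanish.
Hence,
\begin{equation}\label{eq:LDcone}
  \LD=\left\{(d_x,d_y,d_y+e,d_u)\,\middle|\,
  \begin{aligned}
    &(d_x,d_y,d_u)\in P,\ e\in\bar A^\perp,\\
    &Md_x+H(d_y+e)+B^\top d_u=0
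  \end{aligned}\right\}.
\end{equation}
Define $\iota(x,y,u):=(x,y,y,u)$ and $\pi(x,y,z,u):=(x,y,u)$. Then
$\iota(\LK)\subset\LD$, and Lemma~\ref{lem:feasible} gives $\iota(\TK)\subset\TD$
and $\pi(\TD)\subset\TK$.

If GCQ holds for \eqref{eq:D}, then
$\LK\subset\pi(\LD)=\pi(\clco\TD)\subset\clco\TK$.
Together with Theorem~\ref{thm:violation}(c), this proves~(a) and~(c).

For~(b), put $N:=\{(0,0,e,0)\,|\,e\in\bar A^\perp\}$. Since
$\bar A^\perp\subset W\subset\ker H$, \eqref{eq:LDcone} becomes $\LD=\iota(\LK)+N$.
Lemma~\ref{lem:feasible}(c) gives $\bar w+N\subset\ZD$, so $N\subset\TD$.
Moreover, $\iota(\LK)=\iota(\clco\TK)\subset\clco\TD$.
The convex cone $\clco\TD$ therefore contains $\LD$.
\end{proof}

\begin{example}
Assumption \eqref{eq:FC} cannot be dropped from Theorem~\ref{thm:GCQ}(c).
Let $X:=\R$, $f(x,y):=\max(y^2-x^2,0)^3$, and $g(x,y):=-1$. The feasible set of \WD\
is the cone $\{w\,|\,\max(|y|,|z|)\leq|x|,\ u=0\}$. Its convex hull
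$\R^3\times\{0\}$ is the linearization cone at the origin, so GCQ holds there.
However, $f(0,y)=y^6$, so $W=\{0\}$.
\end{example}

For MSCQ, no assumption like \eqref{eq:FC} is required.

\begin{theorem}\label{thm:MSCQ}
Let $(\bar x,\bar y,\bar u)\in\ZK$. Then MSCQ holds for \eqref{eq:D} at
$\bar w:=(\bar x,\bar y,\bar y,\bar u)$ if and only if both of the following
conditions are satisfied.
\begin{enumerate}[label=(\roman*)]
\item MSCQ holds for \eqref{eq:KKT} at $(\bar x,\bar y,\bar u)$.
\item There is $\delta>0$ such that each $(x,y,u)\in\ZK$ within distance $\delta$
  of $(\bar x,\bar y,\bar u)$ satisfies $\dim A(x,y,u)=\dim\bar A$ and
  \[
    L(x,y+e,u)=L(x,y,u)\quad\text{for all }e\in A(x,y,u)^\perp
    \text{ with }\norm e\leq\delta .
  \]
\end{enumerate}
\end{theorem}
\begin{proof}
MSCQ for \eqref{eq:D} implies $\bar A^\perp\subset\ker H$ by
Theorem~\ref{thm:GCQ}(a). So does~(ii), as it gives
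$\nabla_2L(\bar x,\bar y+e,\bar u)=0$ for all small $e\in\bar A^\perp$.
We may thus assume this inclusion throughout.

Choose $K\subset\{1,\ldots,r\}$, possibly empty, such that $(\bar a_j)_{j\in K}$ is
a basis of $\bar A$. The rows of $H$ lie in $\bar A$, so there are numbers
$\mu_{kj}$ and vectors $b_j\in\R^m$ with
\[
  \bar a_k=\sum_{j\in K}\mu_{kj}\bar a_j,\qquad H=\sum_{j\in K}b_j\bar a_j^\top .
\]
Put $\eta_j(w):=a_j(x,y,u)^\top(z-y)$ and
$\rho^*(w):=\rk(x,y,u)+\sum_{j\in K}|\eta_j(w)|$.
We first show that MSCQ for \eqref{eq:D} is equivalent to
\begin{equation}\label{eq:reduced}
  \dist(w,\ZD)\leq c\,\rho^*(w)\qquad\text{for all $w$ near $\bar w$.}
\end{equation}
Consider the continuously differentiable functions
\begin{align*}
  \phi_0(w)&:=L(x,y,u)-L(x,z,u),\\
  \phi_k(w)&:=\gamma_k(x,z,u)-\gamma_k(x,y,u)-\sum_{j\in K}\mu_{kj}\eta_j(w)
     \qquad(k=1,\ldots,r),\\
  \Phi(w)&:=\nabla_2L(x,z,u)-\nabla_2L(x,y,u)-\sum_{j\in K}\eta_j(w)b_j .
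\end{align*}
They vanish on $\ZD$ by Lemma~\ref{lem:feasible}. Their derivatives vanish at the
diagonal point $\bar w$, since $\nabla_2L(\bar x,\bar y,\bar u)=0$ and
$\eta_j'(\bar w)d=\bar a_j^\top(d_z-d_y)$. By Lemma~\ref{lem:hidden}(b), the
function $\omega:=\sum_{k=0}^r|\phi_k|+\norm\Phi$ satisfies
$\omega\leq\varepsilon\dist(\cdot,\ZD)$ near $\bar w$ for any given
$\varepsilon>0$. A term $c\,\omega$ on the right-hand side of an error bound can
thus be absorbed on the left, and it suffices to prove
\begin{equation}\label{eq:residuals}
  \rd\leq c(\rho^*+\omega),\qquad\rho^*\leq c(\rd+\omega)\qquad\text{near }\bar w.
\end{equation}
We will use the identity
\begin{equation}\label{eq:theta}
  \theta(w)=\sigma(x,y,u)+\phi_0(w)+\sum_k\gamma_k(x,z,u).
\end{equation}
By \eqref{eq:compl}, $|\gamma_k(x,y,u)|\leq c\,\rk(x,y,u)$. The definitions of
$\phi_k$ and $\Phi$ then bound $|\gamma_k(x,z,u)|$ and $\norm{\nabla_2L(x,z,u)}$ by
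$c(\rho^*+\omega)$, and \eqref{eq:theta} does the same for $|\theta|$.
This is the first inequality in \eqref{eq:residuals}.
Next, \eqref{eq:compl} and \eqref{eq:theta} give
\begin{align*}
  \sum_i|u_ig_i(x,y)|+\sum_k|\gamma_k(x,z,u)|
  &\leq\theta-\phi_0+c\,\rho_0+2\sum_k\bigl(-\gamma_k(x,z,u)\bigr)_+\\
  &\leq c(\rd+\omega).
\end{align*}
In particular, this bounds $|\sigma|$ and all $|\gamma_k(x,y,u)|$. For $j\in K$, we
have $\eta_j=\gamma_j(x,z,u)-\gamma_j(x,y,u)-\phi_j$, so
$|\eta_j|\leq c(\rd+\omega)$. The definition of $\Phi$ gives the same bound for
$\norm{\nabla_2L(x,y,u)}$. This proves \eqref{eq:residuals}.

Assume \eqref{eq:reduced}. Choosing $z=y$ gives~(i), because $\ZD$ projects onto
$\ZK$. Let $(x,y,u)\in\ZK$ be close to $(\bar x,\bar y,\bar u)$. Then the vectors
$a_j(x,y,u)$, $j\in K$, are linearly independent. If $e$ is orthogonal to them,
then $\rho^*(x,y,y+e,u)=0$. Hence, $(x,y,y+e,u)\in\ZD$ provided
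$\norm e\leq\delta$, where $\delta>0$ does not depend on $(x,y,u)$.
By Lemma~\ref{lem:feasible}(c), all these $e$ satisfy $L(x,y+e,u)=L(x,y,u)$ and
$e\in A(x,y,u)^\perp$. The latter shows that $a_j(x,y,u)$, $j\in K$, span
$A(x,y,u)$, and (ii) follows.

Conversely, assume (i) and (ii). For $w$ near $\bar w$, (i) provides
$(x',y',u')\in\ZK$ within distance $c\,\rk(x,y,u)$ of $(x,y,u)$. By~(ii), the
vectors $a_j(x',y',u')$, $j\in K$, form a basis of $A(x',y',u')$, and by continuity
the inverse of their Gram matrix is uniformly bounded. Let $e$ be the orthogonal
projection of $z-y'$ onto $A(x',y',u')^\perp$. Local Lipschitz continuity of
$\eta_j$ gives
\[
  \norm{z-y'-e}\leq c\sum_{j\in K}|\eta_j(x',y',z,u')|\leq c\,\rho^*(w).
\]
For $w$ close enough to $\bar w$, we have $\norm e\leq\delta$, so
$(x',y',y'+e,u')\in\ZD$ by~(ii) and Lemma~\ref{lem:feasible}(c).
This proves \eqref{eq:reduced}.
\end{proof}

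For \WD, condition~(ii) says that, at all nearby points of $\ZK$, the functions
$f(x,\cdot)$ and $g_i(x,\cdot)$ with $u_i>0$ are affine on a ball of fixed radius
around $y$. Thus, MSCQ forces local linearity for arbitrary twice continuously
differentiable convex data.

\subsection{Comparison of the reformulations}\label{sec:comparison}

We first relate the two preceding subsections.

\begin{corollary}\label{cor:LD_WD}
Let \eqref{eq:FC} hold, and let $(\bar x,\bar y,\bar u)\in\ZK$. Then MSCQ holds for
\WD\ at $(\bar x,\bar y,\bar y,\bar u)$ if and only if it holds for both
\eqref{eq:KKT} and \eqref{eq:LD} at $(\bar x,\bar y,\bar u)$.
\end{corollary}
\begin{proof}
MSCQ for \eqref{eq:LD} persists at nearby feasible points, so
Theorem~\ref{thm:LD_MSCQ}(b) yields condition~(ii) of Theorem~\ref{thm:MSCQ}.
By that theorem, it only remains to show that MSCQ for \WD\ implies MSCQ for
\eqref{eq:LD}.

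Fix a small $\delta>0$. Let $(x,y,u)$ be near $(\bar x,\bar y,\bar u)$ with
$0<\rho_\ell(x,y,u)<\infty$. By \eqref{eq:compl} and \eqref{eq:chi},
$L(x,y,u)-\inf_vL(x,v,u)\leq\alpha:=c\,\rho_\ell(x,y,u)$.
As in Ekeland's variational principle, let $z$ minimize the coercive function
$L(x,\cdot,u)+(\alpha/\delta)\norm{\cdot-y}$. Then $\norm{z-y}\leq\delta$,
$\norm{\nabla_2L(x,z,u)}\leq\alpha/\delta$, and $\theta(x,y,z,u)\leq\chi(x,y,u)$.
Consequently,
\[
  \dist((x,y,u),\ZK)\leq\dist((x,y,z,u),\ZD)\leq c\,\rd(x,y,z,u)
  \leq c\,\rho_\ell(x,y,u).\qedhere
\]
\end{proof}

Table~\ref{tab:comparison} collects the resulting criteria.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & GCQ & MSCQ (at all nearby points of $\ZK$)\\
\midrule
\eqref{eq:LD} & not defined & $W=\R^m$\\
\WD & $W=\R^m$ & $W=\R^m$\\
\MWD & $\{\nabla_2f\}^\perp\subset W$
     & $\{\nabla_2f\}^\perp\subset W$, $\dim\spn\{\nabla_2f\}$ constant\\
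\eqref{eq:D} & $A^\perp\subset W$ & $A^\perp\subset W$, $\dim A$ constant\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient conditions under \eqref{eq:FC} for a constraint
qualification satisfied by \eqref{eq:KKT} to carry over. The last three rows refer
to diagonal points.}
\label{tab:comparison}
\end{table}

Under \eqref{eq:FC} and at diagonal points, GCQ therefore passes from \WD\ to \MWD,
from there to the extended Mond--Weir dual reformulation, and from there to
\eqref{eq:KKT}. The next example shows that none of these implications can be
reversed and that the rank bound in Theorem~\ref{thm:violation} is attained.

\begin{example}\label{ex:sharp}
Let $n=m=p$, $X:=\R^m$, $f(x,y):=\frac12\norm{y-x}^2$, and $g(x,y):=-y$. Then $H$ is
the identity matrix and $W=\{0\}$. Let $\mathbf 1$ be the all-ones vector.
Near $(x,y,u)=(-\mathbf 1,0,\mathbf 1)$, \eqref{eq:compl} and $\nabla_2L=y-x-u$ give
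$\norm y+\norm{u+x}\leq c\,\rk$. Near $(\mathbf 1,\mathbf 1,0)$, they give
$\norm u+\norm{y-x}\leq c\,\rk$. Thus, \eqref{eq:KKT} satisfies MSCQ at both points.

For $r=m$, we have $A=\R^m$ near the first point, so \eqref{eq:D} satisfies MSCQ
there by Theorem~\ref{thm:MSCQ}, while $\rank H=r$. For $r<m$, GCQ fails everywhere
by Corollary~\ref{cor:violation}(c). The cases $m=1$ and $m=2$ show that the first
two implications are strict. At the second point, $\bar A=\{0\}$, so GCQ fails for
all choices of $J_1,\ldots,J_r$.
\end{example}

GCQ refers to all objective functions of $(x,y,z,u)$, whereas $F$ depends only on
$(x,y)$. Our last result shows that the loss of regularity affects the latter
functions too. For the duality-based reformulations, stationarity can be destroyed
without changing $F$ on the feasible set of \eqref{eq:OBOP}.
For \eqref{eq:LD}, stationarity is understood with $\partial\chi$ in place of a
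gradient.

\begin{proposition}\label{prop:stationarity}
Let $(\bar x,\bar y,\bar u)\in\ZK$, and let $\nabla_2g_i(\bar x,\bar y)$, $i\in I$,
be linearly independent. Assume that $Hd\neq0$ for some $d$ orthogonal to these
gradients. Then there is a continuously differentiable function
$h\colon\R^n\times\R^m\to\R$ which vanishes on the feasible set of \eqref{eq:OBOP}
and has the following properties when $F$ is replaced by $F+\tau h$, $\tau\in\R$.
\begin{enumerate}
\item For all but at most one $\tau$, neither \eqref{eq:LD} nor any of the problems
  \eqref{eq:D} has a stationary point with $(x,y)=(\bar x,\bar y)$.
\item Stationarity of $(\bar x,\bar y,\bar u)$ for \eqref{eq:KKT} does not depend
  on $\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
Near $(\bar x,\bar y)$, the orthogonal projection $d(x,y)$ of $d$ onto
$\{\nabla_2g_i(x,y)\,|\,i\in I\}^\perp$ is continuously differentiable. Put
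\[
  h(x,y):=\nabla_2f(x,y)^\top d(x,y)=\nabla_2L(x,y,\bar u)^\top d(x,y).
\]
By linear independence, nearby feasible points of \eqref{eq:OBOP} have a lower-level
multiplier supported in $I$, so $h$ vanishes at them. We extend $h$ to the whole
space by multiplying it with a smooth cut-off function which has small support and
equals $1$ near $(\bar x,\bar y)$. Then
$h'(\bar x,\bar y)(d_x,d_y)=d^\top(Md_x+Hd_y)$.

The $y$-component of every element of $\partial\chi$ is $\nabla_2f$, because
$\psi_\ell$ does not depend on $y$. Hence, stationarity in~(a) requires
$\nabla_2(F+\tau h)(\bar x,\bar y)$ to be a linear combination of
$\nabla_2f(\bar x,\bar y)$ and $\nabla_2g_i(\bar x,\bar y)$, $i\in I$.
These vectors are orthogonal to $d$, so
$\nabla_2F(\bar x,\bar y)^\top d+\tau d^\top Hd=0$. As $H$ is positive semidefinite
and $Hd\neq0$, this determines $\tau$.

On the cone \eqref{eq:LK}, $d_u$ is supported in $I$, so
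$h'(\bar x,\bar y)(d_x,d_y)=-d^\top B^\top d_u=0$. By Farkas' lemma, stationarity
means that the derivative of the objective function is nonnegative on this cone.
This proves~(b).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the Lagrange dual reformulation violates NSMFCQ at all feasible
points, and that the irregularity of duality-based reformulations extends to much
weaker conditions. At diagonal points, the Wolfe and Mond--Weir dual reformulations
satisfy GCQ or MSCQ only if the KKT reformulation does. In addition, the rank of
the Hessian of the lower-level Lagrangian must not exceed the number of aggregated
sign constraints in the dual. If the lower-level problem is linear in $y$, the Wolfe
dual reformulation satisfies GCQ or MSCQ at a diagonal point exactly when the KKT
reformulation does. If its objective function is strictly convex, the Wolfe dual
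reformulation satisfies no constraint qualification at any feasible point.

Our exact criteria for \eqref{eq:D} concern diagonal points, which are the only
feasible points in the strictly convex case. At other points, we have obtained
necessary conditions only, and Example~\ref{ex:coherence} shows that the answer is
different there. A characterization of Abadie's condition also remains to be found.

\end{document}
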